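# How Much Can Personalized Dosing Achieve? Minimax Rates for the Value of the Individually Optimal Dose

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean reward obtained when every patient receives his or her own best dose is the ceiling for all dose rules. We determine, up to constant factors, how accurately it can be estimated from $n$ patients with $T$ visits each. We optimize over all sequential designs and leave the distribution of individual dose-response curves unspecified. With $K$ doses, the minimax error is of order $n^{-1/2}+\min\{1,[K/(T\min(T,\log n))]^{1/2}\}$. With a continuous dose and Lipschitz curves, the second term has three phases: $T^{-1}$, $T^{-1/4}(\log n)^{-3/4}$ and $(T\log n)^{-1/3}$. An estimator with signed weights attains these rates. Drawing a fresh uniform dose at every visit is suboptimal.

**Keywords:** Crossover design; Dose titration; Minimax rate; Personalized treatment; Polynomial approximation

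## 1. Introduction

Chen, Zeng, and Kosorok (2016) showed how to learn an individualized dose rule from a trial that gives each patient one randomized dose. Qian (2016) extended their value approximation to general kernels and made it doubly robust. That discussion ends by asking about two other kinds of data: trials in which doses depend on the outcomes of earlier patients, and long-term treatment in which each patient's dose is adjusted many times.

Such data bear on a question that precedes the choice of any rule: how much can personalization achieve at all? The answer is the population mean of the peak of each patient's own dose-response curve, which we call the *ceiling*. No set of biomarkers can give a higher value, and titration approaches it in the long run. When each patient receives one treatment course, the ceiling can only be bounded (e.g., Galanter et al. 2024; Shahn 2026). Replicated crossover trials have been advocated for studying individual response (Senn 2016), usually through variance component models.

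Without such a model, one can estimate each patient's peak and average the results. With $K$ doses, best-arm methods (Even-Dar, Mannor, and Mansour 2006) leave an error of order $\sqrt{K/T}$, however many patients are enrolled. Pooling patients is known to help in two special cases.

- For a single success probability per subject, Tian, Kong, and Valiant (2017) and Vinayak et al. (2019) recovered the mixing distribution at rates $1/T$ and $(T\log n)^{-1/2}$. The former also treated a fixed number of probabilities.
- For noiseless binary responses, the ceiling is the probability of a union. Its estimation is studied as approximate inclusion-exclusion (Linial and Nisan 1990) and population recovery (Polyanskiy, Suresh, and Wu 2017; De, O'Donnell, and Servedio 2020). The latter also allows bit flips at a known rate.

To our knowledge, the optimal rate is not known for real-valued curves on many doses or on a continuum of doses. We obtain it in both settings, with no logarithmic gap, allowing both kinds of adaptation raised by Qian.

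Several tools are borrowed. Unbiased estimation of an approximating polynomial follows Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Our search step translates the quantum algorithm of Høyer, Mosca, and de Wolf (2003) into signed weights for an ordinary trial. Wang et al. (2021) used related quantum methods for best-arm identification, and Aaronson and Ambainis (2005) used nested search. Blocking to trade degree against weight appears in Servedio, Tan, and Thaler (2012). The lower bounds use the dual form of Le Cam's method (Polyanskiy and Wu 2019) and complex-analytic arguments of the kind used in population recovery.

## 2. Preliminaries

Each patient has a type $U$, and types are iid from an unknown distribution. Any observed covariates are functions of $U$. At a visit the patient receives a dose $A\in\mathcal A$ and returns a reward $R\in[0,1]$. Given the types, the current dose and the past, the law of $R$ depends only on $(U,A)$. Denote by $Q(a)$ the mean reward of the patient at dose $a$, so that $Q$ is a random curve. The ceiling is

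$$\mathcal V^*\triangleq E\,Q^{\max},\qquad Q^{\max}\triangleq\max_{a\in\mathcal A}Q(a).$$

We consider two models. In both, the distribution of $Q$ and the reward laws are otherwise arbitrary.

- **Finite model.** The set $\mathcal A$ has $K\ge2$ elements.
- **Smooth model.** Here $\mathcal A=[0,1]^p$, for a combination of $p$ drugs. For given $s,L>0$, the partial derivatives of $Q$ of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Denote $\alpha\triangleq s/p$.

The case $s=p=1$ is a uniform, patient-level version of the Lipschitz condition in Qian (2016).

A *trial* observes $n$ patients for at most $T$ visits each, in any order. Each dose may be randomized and may depend on all data collected so far. The minimax error is

$$\mathcal E(n,T)\triangleq\inf_{\text{trial},\,\hat{\mathcal V}}\ \sup_{\text{population}}\ E|\hat{\mathcal V}-\mathcal V^*|.$$

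Denote $\ell\triangleq\log(en)$. The positive constants $c,C$ and those implicit in $\asymp$ are absolute in the finite model and depend only on $(s,p,L)$ in the smooth model.

**Theorem 1.** *In the finite model, for all $n,T\ge1$ and $K\ge2$,*

$$\mathcal E(n,T)\asymp n^{-1/2}+\min(1,r),\qquad r\triangleq\sqrt{\frac{K}{T\min(T,\ell)}}.$$

**Theorem 2.** *In the smooth model with $\alpha>1/2$, for all $n,T\ge1$,*

$$\mathcal E(n,T)\asymp n^{-1/2}+r,\qquad
r\triangleq\begin{cases}
T^{-1}, & T\le\ell,\\[2pt]
T^{-\frac{2\alpha-1}{4\alpha}}\,\ell^{-\frac{2\alpha+1}{4\alpha}}, & \ell\le T\le\ell^{4\alpha+1},\\[2pt]
(T\ell)^{-\frac{\alpha}{2\alpha+1}}, & T\ge\ell^{4\alpha+1}.
\end{cases}$$

**Theorem 3.** *In the smooth model, suppose all doses are independent and uniform on $\mathcal A$. Fix $0<\gamma<1/(6\alpha+3)$. If $T\ge2$ and $\ell\le T^\gamma$, every estimator has worst-case error at least*

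$$c_\gamma(\log T/T)^{\alpha/(2\alpha+1)},$$

*where $c_\gamma>0$ depends only on $(\gamma,s,p,L)$.*

**Remarks**

1. Every dose rule $f$ based on covariates $\mathbf X$ has value $E\,Q(f(\mathbf X))\le\mathcal V^*$, and equality is attainable when $\mathbf X$ determines $Q$. Bandit algorithms have vanishing average regret in both models (e.g., Kleinberg 2004). Hence $\mathcal V^*$ is also the best long-run average reward under titration.

2. With enough patients, accuracy $\delta$ in the finite model takes order $\sqrt K/\delta$ visits. A single patient's peak takes order $K/\delta^2$. For large $K$, each patient therefore needs to try only a small fraction of the doses.

3. As $n\to\infty$, a continuum of doses with $\alpha>1/2$ is no harder than two doses. The limiting error is of order $1/T$ in both cases.

4. The bound in Theorem 3 is the sup-norm rate for one patient's curve (Stone 1982). Under that design and in that range of $n$, pooling patients does not improve on it.

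We use two classical facts. First, let $P$ be a real polynomial of degree at most $d$ with $|P|\le1$ on $[-1,1]$. The inequalities of Bernstein and Markov (Rivlin 1990) give

$$|P(y+\zeta)|\le e^{Cd|\zeta|},\qquad |P'(y)|\le Cd,\qquad \max_{[-1,1]}|P'|\le d^2,\tag{1}$$

for $y\in[-1/2,1/2]$ and $\zeta\in\mathbb C$. Second, a real polynomial within $1/3$ of $\max(z_1,\dots,z_k)$ on $\{0,1\}^k$ has degree at least $c\sqrt k$ (Nisan and Szegedy 1994).

## 3. Learning the Peak with Signed Weights

In this section we fix one patient and condition on $U$.

A *procedure* is an experiment on this patient that returns an output $Z$ and a real weight $W$. The weight may be negative, but we require that

$$\tilde P(Z\in\cdot)\triangleq E[W\,I\{Z\in\cdot\}]$$

be a probability distribution for every patient allowed by the model. We call $\tilde P$ the *weighted law*. The procedure has *cost* $(t,w)$ if it uses at most $t$ visits and $EW^2\le e^w$ for every such patient. It is *ordinary* if $W=1$, in which case we take $w=0$.

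Suppose we run several procedures on fresh visits, choose each according to the earlier outputs, and multiply their weights. By iterated expectation, the joint weighted law is the law obtained by drawing each output in turn from its own weighted law. For the same reason, the costs add. Thus the usual rules of probability apply to $\tilde P$.

A *test* is a procedure with output in $\{0,1\}$. For a given patient it is *positive* if $\tilde P(Z=1)\ge0.9$ and *negative* if $\tilde P(Z=1)\le0.1$. It may be neither. For a positive or negative test, a majority vote over $Cj$ runs has weighted error probability at most $2^{-j}$.

The first lemma measures a mean more precisely than its sample average does, at the price of a larger weight.

**Lemma 1.** *Let $0<\delta\le\Delta$ and $\beta\in(0,1)$. There is an integer $d\in[\Delta/\delta,\,C_\beta\Delta/\delta]$ with the following property. From $N\ge d$ iid variables in $[-1,1]$ whose mean $x$ is known to lie in $[-\Delta,\Delta]$, one can construct a procedure such that*

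$$\tilde P(|Z-x|>\delta)\le\beta,\qquad EW^2\le2\Big(1+\frac{Cd}{N\Delta^2}\Big)^d.$$

**Proof**—Let $z_1,\dots,z_m$ be the zeros of the Chebyshev polynomial $\cos(m\arccos y)$. The Hermite–Fejér polynomials

$$h_j(y)\triangleq(1-yz_j)\frac{\cos^2(m\arccos y)}{m^2(y-z_j)^2}$$

have degree at most $d\triangleq2m-1$, are nonnegative on $[-1,1]$, and sum to one (Rivlin 1990).

Put $y=x/(2\Delta)\in[-1/2,1/2]$. At most $C(1+m\rho)$ of the zeros lie within distance $\rho$ of $y$. Summing over dyadic distances gives

$$\sum_{j:\,|z_j-y|>\lambda/m}h_j(y)\le C/\lambda\qquad(\lambda\ge1).\tag{2}$$

Divide the observations by $2\Delta$ to get $\xi_1,\dots,\xi_N$, with mean $y$. Let $\hat h_j$ be the U-statistic for $h_j(y)$, in which $y^i$ is replaced by the average of all products of $i$ distinct $\xi$'s. Put $S=\sum_j|\hat h_j|\ge1$. Draw $j$ with probability $|\hat h_j|/S$, and return

$$Z=2\Delta z_j,\qquad W=S\operatorname{sign}(\hat h_j).$$

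The weighted probability of $j$ is $h_j(y)$. The first claim follows from (2) when $m$ is a large enough multiple of $\Delta/\delta$.

For the second claim, recenter the U-statistic:

$$\hat h_j=\sum_{i=0}^d\frac{h_j^{(i)}(y)}{i!}\,e_i,$$

where $e_i$ is the average of all products of $i$ distinct centered variables $\xi-y$. These products are orthogonal, so for $i\ge1$,

$$Ee_i^2\le\Delta^{-2i}\binom Ni^{-1}\le\Big(\frac{i}{N\Delta^2}\Big)^i.$$

Every sum $\sum_j\pm h_j$ is bounded by one on $[-1,1]$. By (1) and Cauchy's estimate on the circle of radius $i/d$ about $y$,

$$\sum_j|h_j^{(i)}(y)|/i!\le(Cd/i)^i.$$

Since $(d/i)^i\le\binom di$, the triangle and Cauchy–Schwarz inequalities give, with $\kappa=Cd/(N\Delta^2)$,

$$ES^2\le\Big[\sum_{i=0}^d\Big\{\binom di\kappa^i\Big\}^{1/2}\Big]^2\le2\sum_{i=0}^d\binom di(2\kappa)^i=2(1+2\kappa)^d.\qquad\square$$

The next lemma searches among tests. Part (i) is of the type proved by Feige et al. (1994). Part (ii) is the weighted form of the algorithm of Høyer, Mosca, and de Wolf (2003). We need both to tolerate tests that are neither positive nor negative.

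**Lemma 2.** *Given $k$ tests of cost $(t,w)$, there is a test that is positive if at least one of them is positive, and negative if all are negative. It can be built with either of the following costs, where $C$ is absolute:*

*(i) $(Ckt,\ Ckw)$, and it is then ordinary if the given tests are;*

*(ii) $(C\sqrt k\,t,\ C\sqrt k\,(w+1))$.*

**Proof**—Consider a procedure that returns index $j$ with weighted probability $\pi(j)$ and returns "none" with weighted probability $1-u$, where $u=\sum_j\pi(j)$. We *amplify* it as follows.

For (i), run nine copies and return the first index found. This multiplies each $\pi(j)$ by $\sum_{i=0}^8(1-u)^i$.

For (ii), run three copies and return the output of the first. Let $I_2,I_3$ indicate whether the other two found an index. Multiply the product of the three weights by

$$\begin{cases}(3-4I_2)(3-4I_3)&\text{if the first copy found an index},\\(1-4I_2)(1-4I_3)&\text{otherwise.}\end{cases}$$

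The weighted probability of $j$ becomes $\pi(j)(3-4u)^2$, and that of "none" becomes $(1-u)(1-4u)^2$. These are nonnegative and sum to one, so we again have a procedure. The extra factor in the weight is at most $9$ in absolute value.

In both cases, amplification multiplies $\pi(j)$ by at least $9(1-4u)$.

To *check* an index at stage $i$, run its test $C(i+1)$ times and replace the index by "none" unless the majority output is 1. Choose $C$ so that a positive index is rejected, or a negative index retained, with weighted probability at most $2^{-i}/400$.

Let $\mathcal P_0$ draw an index uniformly and check it at stage 0. Let $\mathcal P_i$ amplify $\mathcal P_{i-1}$ and check the result at stage $i$. Put $m=\lceil\log_9k\rceil$. The final test runs each of $\mathcal P_0,\dots,\mathcal P_m$ twenty times and outputs 1 if any run returns an index.

Let $u_i$ be the weighted probability that $\mathcal P_i$ returns an index. If all tests are negative, then $u_i\le2^{-i}/400$, and the final test outputs 1 with weighted probability at most $0.1$.

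Now let test $j$ be positive, and suppose $\sum_{i\le m}u_i\le1/8$. Then $\mathcal P_m$ returns $j$ with weighted probability at least

$$\frac{9^m}{k}\prod_{i<m}(1-4u_i)\prod_{i\le m}\Big(1-\frac{2^{-i}}{400}\Big)\ge1-\frac12-\frac1{200}>\frac18,$$

a contradiction. Hence $\sum_iu_i>1/8$, and the final test outputs 1 with weighted probability at least $1-e^{-20/8}>0.9$.

In case (ii), the cost $(t_i,w_i)$ of $\mathcal P_i$ satisfies

$$t_i\le3t_{i-1}+C(i+1)t,\qquad w_i\le3w_{i-1}+\log81+C(i+1)w.$$

Thus $t_i\le C3^it$ and $w_i\le C3^i(w+1)$. In case (i), the factor 3 becomes 9 and the term $\log81$ is absent. Summing over $i\le m$ gives the stated costs. $\square$

A *$\delta$-test at level $\theta$* is a test that is positive when $Q^{\max}\ge\theta+\delta$ and negative when $Q^{\max}\le\theta-\delta$. For $\delta,v>0$, define

$$t(\delta,v)\triangleq\begin{cases}
\dfrac{\sqrt K}{\delta}+\dfrac{K}{v\delta^2}&\text{in the finite model},\\[10pt]
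\dfrac1\delta+\min\Big\{v(\delta v)^{-\frac{4\alpha}{2\alpha-1}},\ \dfrac{\delta^{-2-1/\alpha}}{v}\Big\}&\text{in the smooth model with }\alpha>1/2.
\end{cases}$$

This function is nonincreasing in both arguments. Multiplying either argument by a constant changes it by at most a constant factor. Direct substitution gives

$$t(\lambda\delta,v/\lambda)\le t(\delta,v)/\lambda\quad(\lambda\ge1),\qquad t(r,\ell)\le2T.\tag{3}$$

In the smooth model, the second term attains the minimum exactly when $v^2\le\delta^{-1/\alpha}$.

**Lemma 3.** *For every $\theta$, $\delta\in(0,1]$ and $v\ge1$, there is a $\delta$-test at level $\theta$ of cost $(Ct(\delta,v),\,Cv)$. There is also an ordinary one using at most $Ct(\delta,1)$ visits.*

**Proof**—It suffices to construct $C\delta$-tests and then rescale $\delta$.

*Finite model, $v^2\le K$.* The average of $C/\delta^2$ rewards gives an ordinary test for a single dose. Divide the doses into $\lfloor v^2\rfloor$ blocks of size at most $CK/v^2$. Apply Lemma 2(i) within blocks and Lemma 2(ii) across blocks. The cost is $(CK/(v\delta^2),Cv)$. For $v=1$, omit the second step to obtain an ordinary test.

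*Finite model, $v^2>K$.* Measure $Q(a)$ by Lemma 1 with $\Delta=1$ and $N=d+\lceil\sqrt K/(v\delta^2)\rceil$, and compare the output with $\theta$. This test has cost $(N,Cv/\sqrt K)$. Lemma 2(ii) gives the claim.

*Smooth model, $v^2\le\delta^{-1/\alpha}$.* For a cube $S$, let $\Pi_S$ be tensor-product polynomial interpolation of degree $\lceil s\rceil-1$ in each coordinate, with nodes in fixed relative positions. The number of nodes and the sup-norm operator norm of $\Pi_S$ do not depend on $S$. By Taylor's theorem,

$$\max_S|Q-\Pi_SQ|\le C\operatorname{vol}(S)^\alpha.\tag{4}$$

Divide $\mathcal A$ into $k$ equal cubes, with $\delta^{-1/\alpha}\le k\le C\delta^{-1/\alpha}$. Interpolating averages of $C/\delta^2$ rewards at the nodes gives an ordinary $C\delta$-test for the maximum over one cube. The blocking argument above, with $k$ in place of $K$, gives the claim, including the ordinary test.

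*Smooth model, $v^2>\delta^{-1/\alpha}$.* Since $t(\delta,1/\delta)\le2/\delta$, we may assume $v\le1/\delta$. Let $k$ be the largest $p$th power of an integer not exceeding $(\delta v)^{-2/(2\alpha-1)}$. Divide $\mathcal A$ into $k$ equal cubes and put $\Delta=k^{-\alpha}\in[\delta,1]$. We will show that the maximum over one cube $S_0$ has a $C\delta$-test of cost

$$\big(C/(\delta\Delta),\ C\Delta/\delta\big).\tag{5}$$

Lemma 2(ii) then completes the proof, because

$$\sqrt k\,\Delta/\delta\asymp v,\qquad \sqrt k/(\delta\Delta)\asymp vk^{2\alpha}\asymp v(\delta v)^{-4\alpha/(2\alpha-1)}.$$

Split $S_0$ repeatedly into $B$ equal subcubes, where $B$ is a large constant chosen below. Put $\Delta_j=\Delta B^{-j\alpha}$, and stop at the first depth $J$ with $\Delta_J\le\delta$. For a cube $S$ and a known polynomial $P$, denote

$$M(S,P)\triangleq\max_S\,(Q-\Pi_SQ+P).$$

For each $S$ at depth $j$ and each $P$, we construct a test $\mathcal T(S,P)$ that is positive if $M(S,P)\ge b_j$ and negative if $M(S,P)\le-b_j$. Here $b_J=C\delta$ and $b_j=b_{j+1}+2^{-j}\delta$, so $b_0\le C\delta$.

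At depth $J$, output $I\{\max_SP>0\}$. This uses no visits and is correct by (4).

At depth $j<J$, put $P_{S'}=\Pi_{S'}Q-\Pi_SQ$ for each child $S'$ of $S$. Then

$$M(S,P)=\max_{S'}M(S',P+P_{S'}).$$

At a node $a$ of $S'$ we have $P_{S'}(a)=Q(a)-\Pi_SQ(a)$. This number has a bounded unbiased estimate from a constant number of visits. By (4), its absolute value is at most $C\Delta_j$ for every patient in the model.

Apply Lemma 1 at each node, with degree $d_j\asymp2^j\Delta_j/\delta$ and $N=d_j\lceil\Delta^{-2}\rceil$, and interpolate the outputs. With weighted probability at least $0.9$, the resulting polynomial $\hat P_{S'}$ is within $2^{-j}\delta$ of $P_{S'}$ on $S'$. Since $d_j/(N\Delta_j^2)\le B^{2j\alpha}$, this step costs

$$\big(Cd_j\Delta^{-2},\ Cd_j(1+j\log B)\big).$$

Next run $\mathcal T(S',P+\hat P_{S'})$. If $|M(S',P+P_{S'})|\ge b_j$, the two steps give the correct sign with weighted probability at least $0.81$. A majority of three repetitions raises this above $0.9$. Combine the $B$ children by Lemma 2(ii) to obtain $\mathcal T(S,P)$.

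For an absolute constant $C_1$, the costs $(t_j,w_j)$ at depth $j$ satisfy

$$t_j\le C_1\sqrt B\,(t_{j+1}+Cd_j\Delta^{-2}),\qquad w_j\le C_1\sqrt B\,\{w_{j+1}+Cd_j(1+j\log B)\},$$

with $t_J=w_J=0$. Because $\alpha>1/2$, we can choose $B$ with $2C_1B^{1/2-\alpha}\le1/2$. Then $(C_1\sqrt B)^jd_j\le C2^{-j}\Delta/\delta$, so $(t_0,w_0)$ is bounded by (5).

Finally, measure $Q$ at the nodes of $S_0$ by Lemma 1, using the range $[-1,1]$, degree $d\asymp1/\delta$ and $N=d\lceil1/\Delta\rceil$. This cost is also bounded by (5). It gives a polynomial $\hat P$ within $\delta$ of $\Pi_{S_0}Q$ on $S_0$, with weighted probability at least $0.9$. Run $\mathcal T(S_0,\hat P-\theta)$. A majority of three repetitions of these two steps is the required test. $\square$

## 4. A Rate-Optimal Estimate

We now combine the tests by bisection. Coarse rounds are cheap, so they can be repeated more often than fine rounds. This avoids a logarithmic loss.

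**Proof of the upper bounds in Theorems 1 and 2**—Fix $\delta\in(0,1)$ and $v>0$. Let $J$ be the smallest integer with $(3/4)^J\le\delta$. For each patient, start with the interval $[0,1]$ and perform rounds $j=J,J-1,\dots,1$.

At the start of round $j$ the interval has length $\lambda_j=(3/4)^{J-j}$. Take a majority of $Cj$ runs of a $(\lambda_j/4)$-test at its midpoint. Keep the upper three quarters of the interval if the result is 1, and the lower three quarters otherwise. The test is that of Lemma 3 with parameter $v_j=(3/4)^jv$ if $v_j\ge1$, and the ordinary test if $v_j<1$.

By (3), one test in round $j$ costs at most $C(3/4)^j(t(\delta,v),v)$. The whole procedure therefore has cost $(Ct(\delta,v),Cv)$.

Let $Z$ be the midpoint of the final interval and $W$ the total weight. The value $Q^{\max}$ leaves the interval in round $j$ with weighted probability at most $2^{-j}$, and in that event $|Z-Q^{\max}|\le\lambda_j$. Hence

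$$|E(WZ\mid U)-Q^{\max}|\le\delta+\sum_{j\ge1}2^{-j}(4/3)^j\delta=3\delta.\tag{6}$$

The ordinary rounds come first. Let $Z_0$ be the midpoint of the interval after them, so that $|Z-Z_0|\le\delta v$. Define

$$\psi\triangleq Z_0+W(Z-Z_0),\qquad\hat{\mathcal V}\triangleq\frac1n\sum_{i=1}^n\psi_i,$$

where $\psi_i$ is computed from patient $i$. Like an augmented inverse probability weighted estimate, $\psi$ is a plug-in term plus a weighted correction.

Given $U$ and the ordinary rounds, $W$ has mean one. Thus $E(\psi\mid U)=E(WZ\mid U)$. Also $(E\psi^2)^{1/2}\le1+\delta ve^{Cv}$. The $\psi_i$ are iid, so (6) gives

$$E|\hat{\mathcal V}-\mathcal V^*|\le3\delta+\frac{1+\delta ve^{Cv}}{\sqrt n}.$$

Take $v=c\ell$ with $c$ small enough that $ve^{Cv}\le\sqrt{en}$. Then take $\delta=C_2r$. By (3), for $C_2$ large enough the procedure uses at most $T$ visits, and its error is at most $n^{-1/2}+Cr$. If $C_2r\ge1$, the constant estimate $1/2$ suffices. $\square$

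## 5. Lower Bounds

Suppose each patient's reward is always 0 or always 1. Estimating $\mathcal V^*$ is then estimating a Bernoulli mean from $n$ observations. So every design has worst-case error at least $cn^{-1/2}$.

For the remaining terms we use binary rewards, no covariates, and the curves

$$Q_x(a)=\frac12\Big\{1+\sum_{j=1}^kx_j\varphi_j(a)\Big\},\qquad x\in[-\Delta,\Delta]^k,\quad\Delta\le1/2.$$

The functions $\varphi_j\ge0$ have disjoint supports and maximum one, and all vanish at some common dose. Then

$$Q_x^{\max}=\{1+m(x)\}/2,\qquad m(x)\triangleq\max(0,x_1,\dots,x_k).$$

In the finite model we take $k=K-1$ indicator functions and any $\Delta\le1/2$. In the smooth model we take rescaled copies of a smooth bump, each with support of volume at most $1/k$. Any $k\ge1$ is then allowed with $\Delta=c_0k^{-\alpha}$, for a small constant $c_0\le1/2$.

Denote $\varepsilon\triangleq3\mathcal E(n,T)+1/n$. Since $\mathcal E(n,T)\ge cn^{-1/2}$, we have $\varepsilon\asymp\mathcal E(n,T)$, and it suffices to bound $\varepsilon$ from below.

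**Lemma 4.** *There are a $T$-visit design for one patient and a statistic $\psi$ with $|\psi|\le7n$ such that $g(x)\triangleq E_x\psi$ satisfies $|g-m|\le\varepsilon$ on $[-\Delta,\Delta]^k$.*

**Proof**—Let $\mathcal K$ be the set of functions $x\mapsto E_x\psi$ over all randomized one-patient designs and all statistics with $|\psi|\le1$. It is a symmetric set of continuous functions. It is convex because one can randomize between designs. Let $\eta$ be the sup-norm distance from $m$ to $2n\mathcal K+\mathbb R$.

Suppose $\eta>0$. The Hahn–Banach theorem gives a signed measure $\mu$, of total variation norm one and total mass zero, such that

$$\int m\,d\mu-2n\sup_{h\in\mathcal K}\int h\,d\mu\ge\eta.$$

The probability measures $2\mu_+$ and $2\mu_-$ define two populations whose ceilings differ by $\int m\,d\mu\ge\eta$. Under any one-patient design, the total variation distance between their records is at most $\sup_{h\in\mathcal K}\int h\,d\mu\le1/(4n)$.

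In a full trial, change the population of one patient at a time. The other patients can be treated as part of the randomization of that patient's design. The two laws of the trial are therefore within total variation distance $1/4$. Le Cam's two-point bound gives $\mathcal E(n,T)\ge3\eta/8$.

Hence $\eta<\varepsilon$, and some member of $2n\mathcal K+\mathbb R$ is within $\varepsilon$ of $m$. Evaluating it at $x=0$ bounds its additive constant by $2n+\varepsilon$. Since $\varepsilon\le3$, the corresponding statistic is bounded by $7n$. $\square$

**Lemma 5.** *For every pair $(k,\Delta)$ allowed above:*

*(i) $\varepsilon\ge c\Delta\min(1,\sqrt k/D)$, where $D\triangleq\min(T,\ \ell+T\Delta^2)$;*

*(ii) if $\varepsilon\le\Delta/10$, then $k\le C_3\,\ell(\ell+T\Delta^2)$ for an absolute constant $C_3$.*

**Proof**—Put $Y_t=2R_t-1$. Under $x=0$, each $Y_t$ is a fair sign given the past and the current dose. The dose assignment probabilities cancel in the likelihood ratio, so

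$$g(x)=E_0\Big[\psi\prod_{t=1}^T\Big\{1+Y_t\sum_jx_j\varphi_j(A_t)\Big\}\Big].\tag{7}$$

(i) By (7), $g$ is a polynomial of degree at most $T$. For a fair sign $Y$ and complex $\zeta$ we have $E|1+Y\zeta|\le(1+|\zeta|^2)^{1/2}$. Successive conditioning gives

$$|g(x)|\le7n\exp(T\|x\|_\infty^2/2),\qquad x\in\mathbb C^k.$$

Apply Cauchy's estimate to $\zeta\mapsto g(\zeta x)$ on $|\zeta|=2$. On $[-\Delta,\Delta]^k$, the homogeneous part of $g$ of degree $i$ is bounded by $7ne^{2T\Delta^2}2^{-i}$. Dropping all degrees above $C(\ell+T\Delta^2)$ changes $g$ by at most $1/n$. We obtain a polynomial $P$ of degree at most $CD$ with $|P-m|\le2\varepsilon$ on the cube.

Put $\eta=40\varepsilon$. We may assume $\eta\le\Delta/4$, since otherwise (i) holds. Define

$$h(x)\triangleq\{P(x)-P(x-\eta\mathbf 1)\}/\eta.$$

The same difference quotient of $m$ lies in $[0,1]$. It equals $\max_jz_j$ at $x=\eta z$ for $z\in\{0,1\}^k$. Thus $|h|\le1.1$ on $[-\Delta/2,\Delta/2]^k$, and

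$$|h(\eta z)-\max_jz_j|\le0.1,\qquad z\in\{0,1\}^k.\tag{8}$$

For each such $z$, the polynomial $\zeta\mapsto h(\zeta\eta z)$ is bounded by $1.1$ for real $|\zeta|\le\Delta/(2\eta)$. By (1), it is bounded by $1.1e^{CD\eta/\Delta}$ on the circle $|\zeta|=2$. Truncating $z\mapsto h(\eta z)$ at degree $C(1+D\eta/\Delta)$ therefore changes it by at most $0.1$ on $\{0,1\}^k$. The Nisan–Szegedy bound and (8) give

$$1+D\eta/\Delta\ge c\sqrt k.$$

By (8), $h$ also changes by at least $0.8$ between $0$ and $(\eta,0,\dots,0)$. The second inequality in (1) then gives $D\eta/\Delta\ge c$. Together these yield $D\eta/\Delta\ge c\sqrt k$, which proves (i).

(ii) Let $q(u)$ be the mean of $g(\Delta z)/\Delta$ when the $z_j$ are iid Bernoulli$(u)$. This is a polynomial in $u$, and

$$|q(u)-\{1-(1-u)^k\}|\le0.1,\qquad u\in[0,1].\tag{9}$$

We first show that, for $0<\rho\le1$,

$$\max_{|u|\le\rho}|q(u)|\le e^{4\ell}\quad\Longrightarrow\quad k\rho\le C\ell^2,\tag{10}$$

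where the maximum is over complex $u$. We may assume $k\rho>2$. By Cauchy's estimate, a Taylor polynomial of $q$ of degree at most $C\ell$ is within $0.1$ of $q$ on $[0,\rho/2]$. By (9), it is bounded by $1.2$ there, and it increases by at least $1-e^{-1}-0.4>0.2$ between $0$ and $1/k$. Markov's inequality in (1) gives $0.2k\le C\ell^2/\rho$, proving (10).

It remains to bound $q$ near zero for an arbitrary adaptive design. Denote $\Lambda_j\triangleq\prod_t\{1+Y_t\Delta\varphi_j(A_t)\}$. The supports are disjoint and $\Delta\ge10/n$, so (7) gives

$$|q(u)|\le n^2\,E_0\prod_{j=1}^k|1+u(\Lambda_j-1)|.\tag{11}$$

For $|u|\le1/4$ and $\lambda>0$, define

$$F(\lambda)\triangleq1+(\operatorname{Re}u)(\lambda-1)+8|u|(\lambda-1-\log\lambda).$$

We use the elementary inequalities

$$\lambda-1-\log\lambda\ge\tfrac14\min\{(\lambda-1)^2,|\lambda-1|\},\qquad|1+\zeta|\le1+\operatorname{Re}\zeta+\min\{|\zeta|^2/2,\,2|\zeta|\}.$$

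They imply $F(\lambda)\ge|1+u(\lambda-1)|$ and $F(\lambda)\ge3/4$. Also $F(1)=1$.

Given the past and the dose, a visit changes at most one of the running products $\Lambda_j$. It multiplies that product by $1+b$ or $1-b$ with equal probability, where $0\le b\le\Delta$. The conditional mean increase of $F(\Lambda_j)$ is

$$-4|u|\log(1-b^2)\le6|u|\Delta^2\le8|u|\Delta^2F(\Lambda_j).$$

Hence $E_0\prod_jF(\Lambda_j)\le\exp(8|u|T\Delta^2)$. By (11), the hypothesis of (10) holds with $\rho=\ell/\{4(\ell+T\Delta^2)\}$. This proves (ii). $\square$

**Proof of the lower bound in Theorem 1**—Take $k=K-1$. Lemma 5(i) with $\Delta=1/2$ gives $\varepsilon\ge c\min(1,\sqrt K/T)$, which settles the case $T\le\ell$.

Let $T>\ell$. If $k\le2C_3\ell^2$, take $\Delta=\frac12\sqrt{\ell/T}$. Then $D\le2\ell$, and Lemma 5(i) gives $\varepsilon\ge c\sqrt{K/(T\ell)}$.

If $k>2C_3\ell^2$, take $\Delta^2=\min\{1/4,\ k/(2C_3T\ell)\}$. The conclusion of Lemma 5(ii) fails, so $\varepsilon>\Delta/10\ge c\min(1,r)$. $\square$

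**Proof of the lower bound in Theorem 2**—Here $\Delta=c_0k^{-\alpha}$. If $T\le\ell$, Lemma 5(i) with $k=1$ gives $\varepsilon\ge c/T$.

If $\ell\le T\le\ell^{4\alpha+1}$, take $k=\lceil(T/\ell)^{1/(2\alpha)}\rceil\le2\ell^2$. Then $D\le2\ell$, and Lemma 5(i) gives

$$\varepsilon\ge ck^{1/2-\alpha}/\ell\asymp r.$$

If $T\ge\ell^{4\alpha+1}$, take $k=\lceil C_4(T\ell)^{1/(2\alpha+1)}\rceil$ with $C_4>\max(1,2C_3)$. Both $\ell^2$ and $\ell T\Delta^2$ are at most $k/C_4$. The conclusion of Lemma 5(ii) fails, so $\varepsilon>\Delta/10\asymp r$. $\square$

**Proof of Theorem 3**—Define $\varepsilon$ from the minimax error under the uniform design. The proof of Lemma 4 applies with $\mathcal K$ restricted to that design. Bounded $T$ implies bounded $n$, and the bound $cn^{-1/2}$ covers that case. So we may assume $T$ is large.

Choose $\kappa>0$ with $3\gamma+\kappa<1/(2\alpha+1)$, and put

$$k=\big\lceil\{T/(\kappa\log T)\}^{1/(2\alpha+1)}\big\rceil,\qquad\Delta=c_0k^{-\alpha}.$$

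Suppose $\varepsilon\le\Delta/10$, and define $q$ as in Lemma 5.

Give the patient a Poisson$(2T)$ number of visits. With probability at least $1/2$ there are $T$ or more. On that event, compute $\psi$ from the first $T$ visits and divide by the probability of the event. Otherwise return zero. This leaves $g$ unchanged, so (11) holds for the Poisson experiment with an extra factor of two.

Under $x=0$ the $\Lambda_j$ are now independent with mean one, and $E_0\Lambda_j^2\le\exp(2T\Delta^2/k)\le T^\kappa$. Therefore

$$|q(u)|\le2n^2\exp(k|u|^2T^\kappa/2).$$

Apply (10) with $\rho=\{\ell/(kT^\kappa)\}^{1/2}\le1$. This gives $k\le C\ell^3T^\kappa\le CT^{3\gamma+\kappa}$, which is false for large $T$. Hence $\varepsilon>\Delta/10$, as claimed. $\square$

## 6. Discussion

The ceiling tells an investigator how much room a fitted dose rule leaves for better biomarkers or for titration. Our results show how patients and visits trade off in estimating it. Beyond the sampling error $n^{-1/2}$, the number of patients matters only through $\log n$, and it stops mattering once $\log n$ exceeds $T$. The largest gains over patient-by-patient estimation thus require very large populations. In trials of ordinary size, more patients cannot replace more visits.

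The two kinds of sequential data raised by Qian (2016) play different roles for this target. Our optimal design adapts within each patient but treats patients independently, while the lower bounds allow arbitrary dependence on earlier patients. Adapting across patients therefore improves the worst-case error by at most a constant factor.

The construction establishes rates. Its constants are large, and we have not studied it numerically. The model assumes a stable curve with no carryover, as in a crossover trial with adequate washout, and it places no safety restriction on doses. We have not determined the rate for $\alpha\le1/2$, or the cost of requiring gradual dose escalation.
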